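\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\head}[1]{\par\vskip 4mm\noindent #1\par\nobreak\vskip 2mm}
\newcommand{\bib}{\par\vskip 2mm\noindent}

\begin{document}

\noindent A SHORT PROOF OF THE EFFICIENCY OF THE LOG-DETERMINANT ESTIMATOR IN MULTIDIMENSIONAL REGRESSION
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{ABSTRACT}

A theorem of Rynkiewicz says that, in multidimensional regression, minimising the log-determinant of the residual covariance matrix is asymptotically as good as generalised least squares with the true covariance of the noise. We give a short proof which never differentiates the cost function with respect to the parameters. The probabilistic tools are the uniform law of large numbers and the central limit theorem. One expansion yields both the asymptotic normality and the $\chi^2$ law of the associated test, and the original assumption on third derivatives is not needed. An example shows that the Hessian, on which the usual proofs rely, can diverge under the assumptions of the theorem.

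\head{1. INTRODUCTION}

Let $(Y_t,Z_t)_{t\geq 1}$ be independent copies of a random vector $(Y,Z)$ of $\mathbb R^d\times\mathbb R^{d'}$ such that
\begin{equation}\label{model}
Y=F_{w^0}(Z)+\varepsilon,\qquad E(\varepsilon\mid Z)=0,\qquad E(\varepsilon\varepsilon^T\mid Z)=\Gamma_0,
\end{equation}
where
\begin{itemize}
\item $(F_w)_{w\in\mathcal W}$ is a known family of measurable functions and $w^0$ is unknown;
\item $\Gamma_0$ is an unknown positive definite matrix.
\end{itemize}
This includes the setting of Rynkiewicz (2008a), in which the noise is centred and independent of $Z$. As in that paper, the parameter is supposed identifiable:
\begin{equation}\label{ident}
F_w(Z)=F_{w^0}(Z)\ \text{a.s.}\quad\Longrightarrow\quad w=w^0.
\end{equation}

\head{1.1. EFFICIENT ESTIMATION}

Put
\[
\Gamma_n(w)=\frac1n\sum_{t=1}^n(Y_t-F_w(Z_t))(Y_t-F_w(Z_t))^T,\qquad U_n(w)=\log\det\Gamma_n(w),
\]
with $\log 0=-\infty$. If $\Gamma_0$ were known, one would use the generalised least squares estimator $W_n^*$, which minimises $\tr(\Gamma_0^{-1}\Gamma_n(w))$. The main theorem of Rynkiewicz (2008a) states that the minimiser $\hat W_n$ of $U_n$ has the same normal limit as $W_n^*$, with only two moments required of the noise.

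Three ways of obtaining such a result are in use.
\begin{itemize}
\item Rynkiewicz (2008a, 2008b) computes the gradient and the Hessian of $U_n$, finds their limits at $w^0$, and controls the variation of the Hessian through the third derivatives of $F_w$.
\item One may regard $\hat W_n$ as a generalised least squares estimator with an estimated weight (see Phillips (1976) and chapter 5 of Gallant (1987)). This reduction is quick, but it leaves the work to the theory of such estimators (see Gallant (1975)). That theory linearises the normal equations and uses a uniform law of large numbers for the Hessian of the weighted sum of squares.
\item One may estimate $(w,\Gamma)$ jointly by Gaussian pseudo-likelihood (see Gourieroux et al. (1984)). Joint asymptotic normality then requires four moments of the noise.
\end{itemize}

We work instead with the increment $\Gamma_n(w)-\Gamma_n(w^0)$. It consists of a square in $F_w-F_{w^0}$ and of cross products of $F_w-F_{w^0}$ with the noise. We expand $F_w$ to the first order in the square and to the second order in the cross products. Second derivatives are then multiplied by the noise alone, so they average to zero. The log-determinant is only expanded to the first order, where it is a trace.

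\head{1.2. TESTING A SUBMODEL}

Let $\Theta_s=\mathcal W$ have dimension $s$, and let $\Theta_q\subset\Theta_s$ be a compact submodel in which the last $s-q$ parameters vanish. The hypothesis $H_0:w^0\in\Theta_q$ is tested with
\[
T_n=n\Big(\min_{\Theta_q}U_n-\min_{\Theta_s}U_n\Big).
\]
For the $\chi^2_{s-q}$ limit of $T_n$, Rynkiewicz (2008a) refers to a further Taylor expansion along the lines of chapter 16 of van der Vaart (1998). Here the limit follows from the argument for $\hat W_n$ and Pythagoras' theorem.

\paragraph{Origin of the ideas.}
The ingredients are classical, and our contribution is the way they are combined. The consistency argument is that of Jennrich (1969). The separation of a least squares criterion into a square and a cross product is used by Jennrich (1969), Wu (1981) and Pollard and Radchenko (2006). Approximating a log-determinant by a trace is routine in multivariate analysis. The last step, in which the cost is compared with a quadratic function on a subspace, goes back to Chernoff (1954). We use it in the form found in chapter VII of Pollard (1984) and in Andrews (1999).

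\paragraph{Organisation of the paper.}
Section 2 gives the conditions and the three theorems. Section 3 gives an example in which the Hessian diverges, and section 4 concludes. The complete proofs are in the appendix.

\head{2. ASYMPTOTIC PROPERTIES}

Each estimator is an arbitrary measurable minimiser of its cost function. Norms of vectors and matrices are Euclidean, and $\partial_k$ stands for $\partial/\partial w_k$.

\paragraph{Conditions for consistency (C).}
In addition to (\ref{model}) and (\ref{ident}):
\begin{enumerate}
\item $\mathcal W\subset\mathbb R^s$ is compact and has $w^0$ as an interior point.
\item Almost surely, $w\mapsto F_w(Z)$ is continuous and $\sup_{\mathcal W}\|F_w(Z)\|\leq m(Z)$, where $E\,m(Z)^2<\infty$.
\end{enumerate}

\paragraph{Theorem 1.}
If (C) holds, then $\hat W_n\to w^0$ almost surely.

\paragraph{Conditions for asymptotic normality (AN$'$).}
There is a closed ball $B\subset\mathcal W$, centred at $w^0$ and of positive radius, on which $w\mapsto F_w(Z)$ is almost surely of class $C^2$ and satisfies, for all $k,l$:
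\begin{enumerate}
\item $\sup_B\|\partial_kF_w(Z)\|\leq m_1(Z)$, where $E\,m_1(Z)^2<\infty$;
\item $\sup_B\|\partial_k\partial_lF_w(Z)\|\leq m_2(Z)$, where $E\,m_2(Z)<\infty$.
\end{enumerate}
The conditions (AN) of Rynkiewicz (2008a) ask for these bounds on all of $\mathcal W$, and for an integrable bound $m_3$ on the third derivatives. They therefore imply (AN$'$).

Let $J$ be the $d\times s$ matrix with columns $J_k=\partial_kF_{w^0}(Z)$, and put
\[
I_0=E(J^T\Gamma_0^{-1}J),\qquad\text{that is,}\qquad (I_0)_{kl}=\tr\big(\Gamma_0^{-1}E(J_kJ_l^T)\big).
\]
As in the original theorem, this matrix is supposed invertible.

\paragraph{Theorem 2.}
If (C) and (AN$'$) hold, then
\[
\sqrt n(\hat W_n-w^0)\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,I_0^{-1})
\qquad\text{and}\qquad
\sqrt n(\hat W_n-W_n^*)\stackrel{P}{\longrightarrow}0.
\]

\paragraph{Limit law of $T_n$.}
Let $\hat W_n^0$ minimise $U_n$ over $\Theta_q$. Under $H_0$, condition (C)-1 is understood to hold for the submodel too: $w^0$ is interior to $\Theta_q$ relative to $\mathbb R^q\times\{0\}$. This is automatic if $\Theta_q=\Theta_s\cap(\mathbb R^q\times\{0\})$.

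\paragraph{Theorem 3.}
If (C), (AN$'$) and $H_0$ hold, then
\[
T_n=n(\hat W_n-\hat W_n^0)^TI_0(\hat W_n-\hat W_n^0)+o_P(1)\stackrel{\mathcal D}{\longrightarrow}\chi^2_{s-q}.
\]

\head{3. AN EXAMPLE}

The proofs do not depend on this section, which shows why it is useful to avoid the Hessian.

\paragraph{The model.}
Take $d=s=1$, $\mathcal W=[-1,1]$ and $w^0=0$. Let $Z$ have density $5z^{-6}$ on $[1,\infty)$, let $\varepsilon$ be an independent standard Gaussian variable, and put
\[
F_w(z)=wz^2+z\sin(wz).
\]
This function is strictly increasing in $w$, so (\ref{ident}) holds. Since $EZ^4=5$, we have $I_0=20$, and the original conditions (C) and (AN) hold with $m=m_1=2z^2$, $m_2=z^3$ and $m_3=z^4$.

\paragraph{The Hessian.}
Fix $w\neq0$ and denote derivatives in $w$ by primes. Then $\frac12\Gamma_n''(w)$ is the sample mean of
\[
F_w'(Z)^2-\varepsilon F_w''(Z)-Z^4\sin^2(wZ)-wZ^5\sin(wZ).
\]
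The first three terms are integrable. The last is not, since $\int_1^\infty|\sin(wz)|\,dz/z=\infty$. By the converse of the strong law of large numbers, the sequence $\Gamma_n''(w)$ is almost surely unbounded. On the other hand, $\Gamma_n'(w)$ has a finite limit and $\Gamma_n(w)$ has a finite positive limit. As $U_n''=\Gamma_n''/\Gamma_n-(\Gamma_n'/\Gamma_n)^2$, we obtain
\[
\limsup_{n\to\infty}|U_n''(w)|=\infty\quad\text{a.s., for each }w\neq0.
\]

Thus neither the Hessian of $U_n$ nor that of the sum of squares obeys a uniform strong law near $w^0$. Moreover $U_n''(0)$ converges, so the Lipschitz constant of $U_n''$ is almost surely unbounded in $n$. The last step of the proof in Rynkiewicz (2008a) relies on this constant, and would need an additional argument for this model. The proof below covers it as it stands.

\head{4. CONCLUSION}

The efficiency of the log-determinant estimator and the $\chi^2$ law of its test both follow from one expansion of the residual covariance matrix. The argument needs no normal equations, no derivative of an inverse matrix, no limit or continuity estimate for a Hessian, and no preliminary rate of convergence. The limit law of generalised least squares is obtained along the way instead of being assumed.

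\head{5. APPENDIX}

Write $P_ng=\frac1n\sum_{t=1}^ng(Y_t,Z_t)$. Apart from the central limit theorem and the usual rules for $o_P$ and $O_P$, we quote only the uniform law of large numbers (theorem 2 of Jennrich (1969), example 19.8 of van der Vaart (1998)):

\begin{quote}
(U) Let $g_w(Y,Z)$ be measurable and almost surely continuous in $w$ on a compact subset of $\mathbb R^s$, with $E\sup_w\|g_w\|<\infty$. Then $Eg_w$ is continuous in $w$ and $\sup_w\|P_ng_w-Eg_w\|\to0$ almost surely.
\end{quote}
In particular, $P_ng_{w_n}\to Eg_w$ in probability whenever $w_n\to w$ in probability.

Multiplying $Y$ and $F_w$ by $\Gamma_0^{-1/2}$ adds a constant to $U_n$. It preserves the conditions, the estimators, $T_n$ and $I_0$. After a translation of the parameter, we may thus suppose that $\Gamma_0=\Id$ and $w^0=0$. Then $W_n^*$ minimises $\tr\Gamma_n$. Put $D_w=F_w(Z)-F_0(Z)$, so that
\[
\Gamma_n(w)=P_n\big((\varepsilon-D_w)(\varepsilon-D_w)^T\big).
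\]

\paragraph{Proof of theorem 1.}
By (U), with the bound $(\|\varepsilon\|+2m)^2$, and because $E(\varepsilon\mid Z)=0$, we have almost surely
\begin{equation}\label{unif}
\Gamma_n(w)\longrightarrow\Gamma(w):=\Id+E(D_wD_w^T)\quad\text{uniformly on }\mathcal W,
\end{equation}
and $\Gamma$ is continuous. On this event, let $w$ be a limit point of $(\hat W_n)$. From $\det\Gamma_n(\hat W_n)\leq\det\Gamma_n(0)$ we get $\det\Gamma(w)\leq1$. The eigenvalues of $\Gamma(w)$ are at least $1$, so they all equal $1$. Hence $E\|D_w\|^2=0$, and $w=0$ by (\ref{ident}). As $\mathcal W$ is compact, $\hat W_n\to0$. $\blacksquare$

\vskip 2mm

The same lines give $W_n^*\to0$, with $\tr\Gamma(w)\leq d$ in place of $\det\Gamma(w)\leq1$. Under $H_0$ they give $\hat W_n^0\to0$, with $\Theta_q$ in place of $\mathcal W$.

\paragraph{Proof of theorems 2 and 3.}
Taking $I_0^{1/2}w$ as the new parameter, we may also suppose that $I_0=\Id$. This preserves (AN$'$), with another ball and constant multiples of $m_1$ and $m_2$. By (\ref{model}) and the central limit theorem, the matrices $S_{n,k}=\sqrt nP_n(\varepsilon J_k^T)$ are $O_P(1)$, and the vector of their traces satisfies
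\[
\xi_n:=\sqrt nP_n(J^T\varepsilon)\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,\Id).
\]

\paragraph{Lemma 1.}
Let $w_n\to0$ in probability, and write $u=\sqrt n\,w_n$. Then
\begin{equation}\label{quad}
n\big(U_n(w_n)-U_n(0)\big)=\|u\|^2-2u^T\xi_n+o_P(1)(1+\|u\|^2).
\end{equation}
The same holds with $\tr\Gamma_n$ in place of $U_n$.

\paragraph{Proof:}
With probability tending to one, $w_n\in B$. For $w\in B$, Taylor's formula at orders one and two gives
\[
D_w=\sum_kw_ka_k(w)=\sum_kw_kJ_k+\sum_{k,l}w_kw_lb_{kl}(w),
\]
where
\[
a_k(w)=\int_0^1(\partial_kF)_{rw}(Z)\,dr,\qquad
b_{kl}(w)=\int_0^1(1-r)(\partial_k\partial_lF)_{rw}(Z)\,dr.
\]
The functions $a_ka_l^T$ and $\varepsilon b_{kl}^T$ are continuous on $B$ and bounded by $m_1^2$ and $\|\varepsilon\|m_2$ respectively. Both bounds are integrable, the second because $E(\|\varepsilon\|\mid Z)\leq\sqrt d$. So (U) applies to these functions. Note also that $a_k(0)=J_k$ and $E(\varepsilon b_{kl}^T)=0$. Using the first form of $D_w$ in the square and the second in the cross product, we obtain
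\begin{align*}
nP_n(D_{w_n}D_{w_n}^T)&=\sum_{k,l}u_ku_lE(J_kJ_l^T)+o_P(1)\|u\|^2,\\
nP_n(\varepsilon D_{w_n}^T)&=\sum_ku_kS_{n,k}+o_P(1)\|u\|^2.
\end{align*}
The two sums have traces $u^TI_0u=\|u\|^2$ and $u^T\xi_n$. Therefore the increment
\[
\Delta_n:=\Gamma_n(w_n)-\Gamma_n(0)=P_n\big(D_{w_n}D_{w_n}^T-\varepsilon D_{w_n}^T-D_{w_n}\varepsilon^T\big)
\]
satisfies
\[
n\tr\Delta_n=\|u\|^2-2u^T\xi_n+o_P(1)\|u\|^2,\qquad n\|\Delta_n\|=O_P(1)(1+\|u\|^2).
\]
This proves the assertion about $\tr\Gamma_n$.

By (\ref{unif}), both $\Gamma_n(0)$ and $\Gamma_n(w_n)$ tend to $\Id$ in probability. The differential of $\log\det$ at a positive definite matrix $G$ is $H\mapsto\tr(G^{-1}H)$. So, with probability tending to one,
\[
U_n(w_n)-U_n(0)=\int_0^1\tr\big((\Gamma_n(0)+r\Delta_n)^{-1}\Delta_n\big)\,dr=\tr\Delta_n+o_P(1)\|\Delta_n\|,
\]
and (\ref{quad}) follows. $\blacksquare$

\vskip 2mm

It remains to complete the square, which we do for the three estimators at once. Let $w_n$ be $\hat W_n$, $W_n^*$ or, under $H_0$, $\hat W_n^0$, and put $u=\sqrt n\,w_n$. In each case $w_n\to0$, and $w_n$ minimises one of the two costs of lemma 1 over a neighbourhood of $0$ in a linear space $L$. Here $L=\mathbb R^s$ in the first two cases and $\dim L=q$ in the third.

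Let $v$ be the orthogonal projection of $\xi_n$ on $L$. For $x\in L$,
\[
\|x\|^2-2x^T\xi_n=\|x-v\|^2-\|v\|^2.
\]
Since $v=O_P(1)$, the point $v/\sqrt n$ is admissible with probability tending to one, and its cost is then at least that of $w_n$. Applying lemma 1 to both points gives
\[
\|u-v\|^2\leq o_P(1)(1+\|u\|^2+\|v\|^2)\leq o_P(1)(1+\|u-v\|^2).
\]
Moving $o_P(1)\|u-v\|^2$ to the left, we conclude that
\begin{equation}\label{proj}
u=v+o_P(1).
\end{equation}

For $L=\mathbb R^s$, this says that $\sqrt n\,\hat W_n$ and $\sqrt n\,W_n^*$ both equal $\xi_n+o_P(1)$. In the original coordinates, this is theorem 2.

Under $H_0$, let $\Pi$ be the orthogonal projection on the space $L$ of dimension $q$. Then (\ref{proj}) gives $\sqrt n\,\hat W_n^0=\Pi\xi_n+o_P(1)$. By (\ref{quad}), the minima of $n(U_n-U_n(0))$ over $\Theta_s$ and $\Theta_q$ are $-\|\xi_n\|^2+o_P(1)$ and $-\|\Pi\xi_n\|^2+o_P(1)$. Pythagoras' theorem now yields
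\[
T_n=\|(\Id-\Pi)\xi_n\|^2+o_P(1)=n\|\hat W_n-\hat W_n^0\|^2+o_P(1).
\]
As $\Id-\Pi$ is an orthogonal projection of rank $s-q$, the limit law is $\chi^2_{s-q}$. In the original coordinates, this is theorem 3. $\blacksquare$

\head{BIBLIOGRAPHY}

\bib Andrews, D. W. K. (1999). Estimation when a parameter is on a boundary. {\it Econometrica}, {\bf 67}, 1341--1383.

\bib Chernoff, H. (1954). On the distribution of the likelihood ratio. {\it Annals of Mathematical Statistics}, {\bf 25}, 573--578.

\bib Gallant, A. R. (1975). Seemingly unrelated nonlinear regressions. {\it Journal of Econometrics}, {\bf 3}, 35--50.

\bib Gallant, A. R. (1987). {\it Nonlinear statistical models}. New York: Wiley.

\bib Gourieroux, C., Monfort, A. and Trognon, A. (1984). Pseudo maximum likelihood methods: Theory. {\it Econometrica}, {\bf 52}, 681--700.

\bib Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. {\it Annals of Mathematical Statistics}, {\bf 40}, 633--643.

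\bib Phillips, P. C. B. (1976). The iterated minimum distance estimator and the quasi-maximum likelihood estimator. {\it Econometrica}, {\bf 44}, 449--460.

\bib Pollard, D. (1984). {\it Convergence of stochastic processes}. New York: Springer.

\bib Pollard, D. and Radchenko, P. (2006). Nonlinear least-squares estimation. {\it Journal of Multivariate Analysis}, {\bf 97}, 548--562.

\bib Rynkiewicz, J. (2008a). Estimation and test for multidimensional regression models. arXiv:0802.2676.

\bib Rynkiewicz, J. (2008b). Efficient estimation of multidimensional regression model using multilayer perceptrons. arXiv:0802.3152.

\bib van der Vaart, A. W. (1998). {\it Asymptotic statistics}. Cambridge: Cambridge University Press.

\bib Wu, C.-F. (1981). Asymptotic theory of nonlinear least squares estimation. {\it Annals of Statistics}, {\bf 9}, 501--513.

\end{document}
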